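\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\overline{\operatorname{tr}}\,}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\veps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\title{Domination Under Composition Is Undecidable for\\
Differentially Private Mechanisms with Quantum Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Numerical accountants for differential privacy evaluate a heterogeneous
composition by replacing each mechanism with a small one that dominates it, and
then multiplying Fourier coefficients. We study both steps for non-adaptive
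compositions whose outputs are tensor products of quantum states. Our main result
is that no algorithm can decide whether one explicitly given pair of density
matrices may safely replace another in all such compositions, when the remaining
mechanisms can have any finite dimension. This holds even if a violation is
promised to reach a margin given in the input. For classical mechanisms the same
question amounts to comparing two curves. The proof is a reduction from
$\mathrm{MIP}^*=\mathrm{RE}$. For $\veps$ in a fixed bounded interval, we also
show that every pair can be approximated, to additive error $\eta$ in $\delta$ in
all compositions, by a pair whose dimension depends only on $\eta$, but that this
dimension has no computable bound. The Fourier step does extend:
$\exp(O(\eta^{-2}\log^2(1/\eta)))$ multiplicative coefficients suffice in every
dimension. Conversely, any description with this accuracy needs
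$\exp(\eta^{-\Omega(1)})$ bits.
\end{abstract}

\section{Introduction}

An algorithm satisfying differential privacy (DP)~\cite{dwork} is usually
assembled from many mechanisms, and its guarantee has to be computed from theirs.
Exact computation is \#P-hard~\cite{mv}, but the privacy loss distribution
(PLD)~\cite{sommer} and the fast Fourier transform~\cite{kjh} give accurate
approximations. Koskela and Honkela~\cite{kh} treat heterogeneous compositions in
two steps. Each PLD is first moved to a grid in a way that can only increase the
final $\delta(\veps)$. The Fourier coefficients of the resulting distributions are
then multiplied, and $\delta(\veps)$ is read off as an inner product. Later
accountants have improved the discretisation and the running
time~\cite{glw,ghazi,dots}.

The first step is safe because of a special property of classical probability. If
the privacy curve of one pair of distributions lies above that of another, it stays
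above after composition with anything else. This consequence of Blackwell's
theorem~\cite{blackwell} underlies $f$-DP~\cite{drs} and accounting with dominating
pairs~\cite{zdw}. It allows a worst-case pair or a discretisation to be certified
once, without knowing which mechanisms will accompany it.

In this work we ask whether the two steps can be carried out when mechanisms
release quantum states~\cite{zy,hrf}. Composition bounds for this setting include a
moments accountant~\cite{an} and a sharp basic composition theorem~\cite{nbhwx},
and He et al.~\cite{hmnw} approximate $\delta(0)$ for product states within a
constant factor. It is known that comparing the privacy curves of two quantum pairs
does not in general tell whether one is a post-processing of the
other~\cite{jencova}, although richer families of decision problems
do~\cite{buscemi}. Comparison of curves and existence of a post-processing are both
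decidable. The relation that an accountant needs lies between them, and we show
that it is undecidable.

\textbf{Our Contribution.} All results concern non-adaptive compositions with
tensor-product outputs of finite but unrestricted dimension.
\begin{itemize}
\item We prove that it is undecidable whether one rational pair of density
matrices dominates another under composition, even with a promised margin that is
part of the input (Theorem~\ref{thm:main}). The main tool shows that privacy
guarantees of compositions determine integrated traces of noncommutative
polynomials, with a one-sided error bound valid for every pair
(Lemma~\ref{lem:extract}).

\item For $\veps$ in a fixed bounded interval, we show that describing a pair well
enough for all compositions, to additive error $\eta$, takes
$\exp(\eta^{-\Theta(1)})$ bits (Theorem~\ref{thm:bits}). The lower bound is
unconditional. The upper bound comes from an analogue of the Plancherel formula
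of~\cite{kh} (Theorem~\ref{thm:fourier}).

\item In the same setting we show that grid approximations exist, in the sense that
a dimension depending only on $\eta$ suffices, but that no computable function
bounds this dimension (Theorem~\ref{thm:grid}).
\end{itemize}

The source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji et
al.~\cite{mip}. It has been used before to prove uncomputability of problems on
traces and positivity of noncommutative polynomials~\cite{gh,msz}. The difficulty
in our setting is that the unknown object is only two positive matrices, it is not
entangled with the rest of the system, and it is observed only through the error of
an optimal binary test.

\section{Differential Privacy}

All matrices are finite-dimensional. A state is a positive semidefinite (PSD)
matrix of trace one. For Hermitian $H$, we write $H_+$ for its positive part and
$\#\{H>\gamma\}$ for the number of its eigenvalues above $\gamma$.

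\begin{defn}[\cite{zy,hrf}]
A mechanism $\mathcal M$ mapping data sets to states is $(\veps,\delta)$-DP if
$\tr[M\mathcal M(X)]\le\ee^\veps\tr[M\mathcal M(X')]+\delta$ for all neighbouring
data sets $X,X'$ and all $0\le M\le I$.
\end{defn}

A \emph{pair} $A=(\rho,\sigma)$ consists of two PSD matrices of the same size. It
is \emph{normalised} if both are states, and its privacy curve is then
\[
\delta_A(\veps)=\tr(\rho-\ee^\veps\sigma)_+ .
\]
The smallest valid $\delta$ for $\mathcal M$ is the supremum of $\delta_A(\veps)$
over the pairs $A=(\mathcal M(X),\mathcal M(X'))$. Diagonal matrices give classical
discrete mechanisms. Running two mechanisms independently, and letting the
adversary measure both outputs jointly, gives the pair
$A\otimes B=(\rho_A\otimes\rho_B,\sigma_A\otimes\sigma_B)$.

\begin{defn}\label{def:dom}
Let $B,B'$ be normalised pairs. We say that $B'$ \emph{dominates $B$ under
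composition}, and write $B\preceq B'$, if
$\delta_{A\otimes B}(\veps)\le\delta_{A\otimes B'}(\veps)$ for every normalised
pair $A$ and every $\veps\in\mathbb R$.
\end{defn}

Here $A$ represents all the other mechanisms of the composition. Negative values of
$\veps$ account for the opposite order of the two data sets. If $B$ and $B'$ are
diagonal, Blackwell's theorem shows that $B\preceq B'$ is equivalent to
$\delta_B\le\delta_{B'}$ on $\mathbb R$.

It is convenient to allow unnormalised pairs and to use the testing risk
\[
R(A)=R(\rho,\sigma)=\min_{0\le M\le I}\big(\tr[\rho(I-M)]+\tr[\sigma M]\big)
=\tr\rho-\tr(\rho-\sigma)_+ .
\]
Put $R_A(\gamma)=R(\rho,\gamma\sigma)$, so that
$\delta_A(\veps)=1-R_A(\ee^\veps)$ for normalised $A$. The risk is nondecreasing in
each argument, concave, positively homogeneous and additive over direct sums, and
$0\le R(A)\le\min\{\tr\rho,\tr\sigma\}$. For normalised $B$ we have
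$R(A\otimes B)\le R(A)$, with equality if $\rho_B=\sigma_B$.

A pair with traces at most one becomes normalised when we take its direct sum with
the $1\times1$ pairs $(1-\tr\rho,0)$ and $(0,1-\tr\sigma)$. We call this
\emph{padding}. Padding either factor leaves $R(A\otimes B)$ unchanged.

\section{A Substitute for the Privacy Loss Distribution}\label{sec:pld}

Noncommuting states have no scalar likelihood ratio. We use a one-parameter family
of matrices in its place. The results of this section are proved in
Appendix~\ref{app:pld}.

\subsection{An Integral Formula for $\delta(\veps)$}

Let $g(x)=x/(1+x)$. For a pair $A=(\rho,\sigma)$ and $t>0$, define
\begin{equation}\label{eq:TY}
\begin{aligned}
T_A(t)&=\rho^{1/2}(\sigma+t)^{-1}\rho^{1/2},\\
Y_A(t)&=g(T_A(t))=\rho^{1/2}(\rho+\sigma+t)^{-1}\rho^{1/2},
\qquad Y^0_A(t)=g(\rho/t).
\end{aligned}
\end{equation}
The second form of $Y_A$ follows from $g(X^*X)=X^*(I+XX^*)^{-1}X$ with
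$X=(\sigma+t)^{-1/2}\rho^{1/2}$. All three families are nonincreasing in $t$, and
$0\le Y_A\le Y_A^0\le I$.

\begin{lem}\label{lem:count}
For every pair $A$ and every $\gamma>0$,
\begin{equation}\label{eq:count}
\tr(\rho-\gamma\sigma)_+=\gamma\int_0^\infty\#\{T_A(t)>\gamma\}\dd t .
\end{equation}
If $f\in C^1[0,\infty)$ is nondecreasing and $f(0)=0$, then
\begin{equation}\label{eq:f}
\int_0^\infty\big[\tr f(\rho/t)-\tr f(T_A(t))\big]\dd t
=\int_0^\infty f'(\gamma)R_A(\gamma)\frac{\dd\gamma}{\gamma}.
\end{equation}
\end{lem}

The lemma is an instance of the Birman--Schwinger counting principle. Closely
related integral formulas are due to Frenkel~\cite{frenkel} and to Liu, Hirche and
Cheng~\cite{lhc}, and we do not claim it as new.

\subsection{Pairs with Matrix-Valued Weights}

The next construction resembles a discrete PLD whose weights are matrices.

\begin{lem}\label{lem:ladder}
Let $\mu_0,\dots,\mu_r>0$, and let $h_0,\dots,h_r$ be PSD $d\times d$ matrices with
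$h_0$ invertible. Let $W$ be the block column with blocks $(\mu_ih_i)^{1/2}$, and
let $\mathcal L(\mu,h)=(\rho,\tau)$ be the pair with $\rho=WW^*$ and
$\tau=\bigoplus_i\mu_iI_d$. There is an isometry $J$ such that, for all $t>0$,
\[
\rho^{1/2}(\tau+t)^{-1}\rho^{1/2}=J\Big(\sum_i\frac{\mu_i}{\mu_i+t}\,h_i\Big)J^* .
\]
If $\sum_ih_i\le I$, then $\rho\le\tau$. The pair
$\mathcal L(\mu,h)\otimes\mathcal L(\mu',h')$ has the same form, with scalars
$\mu_i\mu_j'$ and weights $h_i\otimes h_j'$.
\end{lem}

\section{Undecidability of Domination}\label{sec:main}

\begin{thm}\label{thm:main}
There is an algorithm which, given a Turing machine, outputs normalised pairs
$B,B'$ with rational entries and a rational $\eta>0$ such that:
\begin{enumerate}
\item if the machine does not halt on the empty input, then $B\preceq B'$;
\item if it halts, then
$\delta_{A\otimes B}(0)\ge\delta_{A\otimes B'}(0)+\eta$ for some normalised pair
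$A$.
\end{enumerate}
Deciding $B\preceq B'$ for rational pairs is therefore impossible. More precisely,
this problem is $\mathrm{coRE}$-complete.
\end{thm}

We describe the proof through two lemmas. Their proofs, and the deduction of the
theorem, are in Appendix~\ref{app:main}.

\subsection{Reading Traces from Compositions}

Call a function $\Lambda$ on pairs \emph{testable} if
$\Lambda(A)=\sum_\ell c_\ell R(A\otimes B_\ell)$ for finitely many rational numbers
$c_\ell$ and pairs $B_\ell$ with rational entries. Collecting the positive and the
negative terms turns a testable function into a comparison of two pairs.

Let $P$ be a polynomial in noncommuting variables, with rational coefficients, whose
monomials all have degree at least three. Assign to its $j$th variable a
\emph{scale} $s_j$ that is an integer power of $4$. Define
\[
\Psi_P(A)=\operatorname{Re}\int_0^\infty
\tr\Big[P\big((Y_A(s_jt))_j\big)-P\big((Y^0_A(s_jt))_j\big)\Big]\dd t .
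\]
The integral converges absolutely, by \eqref{eq:word} below.

\begin{lem}\label{lem:extract}
Given $P$, its scales and a rational $\xi>0$, one can compute a testable $\Lambda$
such that every pair $A=(\rho,\sigma)$ satisfies
\[
\Psi_P(A)-\xi\tr(\rho+\sigma)\le\Lambda(A)\le\Psi_P(A).
\]
\end{lem}

To isolate one monomial, we compose $A$ with two pairs built on a cycle, which
differ only in the sign of one edge. The upper inequality has no error term. This
is what gives exact domination, for all $\veps$, in the first case of
Theorem~\ref{thm:main}.

\subsection{Encoding a Two-Player Game}

The matrices $Y_A(st)$ at widely separated scales $s$ can store the measurements of
two players. Conversely, we will extract a valid strategy from them for every pair
$A$ and every $t$. Together with~\cite{mip}, this gives the following.

\begin{lem}\label{lem:game}
Given a Turing machine, one can compute a polynomial $P$ and scales as above, and a
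rational $c_0>0$, with the following properties. If the machine does not halt, then
$\Psi_P(A)\le0$ for every pair $A$. If it halts, then
$\Psi_P(A)\ge c_0\tr(\rho+\sigma)>0$ for some pair $A=(\rho,\sigma)$.
\end{lem}

\begin{remark}
If a quantum channel maps the two states of $B'$ to those of $B$, then
$B\preceq B'$. In turn, $B\preceq B'$ implies $\delta_B\le\delta_{B'}$. The first
and last conditions are first-order statements over the reals, so they are
decidable. By Theorem~\ref{thm:main}, neither implication can be reversed.
\end{remark}

\section{Fourier Accountant and Grid Approximation}\label{sec:fourier}

We now allow an additive error $\eta$ in $\delta$, as in~\cite{kh}, and restrict
$\veps$ to an interval $[0,L]$. The proofs are in Appendix~\ref{app:fourier}.

\subsection{A Plancherel Formula for Quantum Outputs}

A \emph{frequency} is a vector $z\in\mathbb C^{2r}$, for some $r\ge1$, whose entries
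sum to one and are each either zero or of positive real part. For a normalised pair
$A$, put
\[
\widehat A(z)=\tr\big[\rho^{z_1}\sigma^{z_2}\cdots\rho^{z_{2r-1}}\sigma^{z_{2r}}\big],
\]
where a zeroth power means $I$. H\"older's inequality gives $|\widehat A(z)|\le1$,
and $\widehat{A\otimes B}=\widehat A\,\widehat B$. For diagonal pairs these numbers
are values of the Fourier--Laplace transform of the PLD.

\begin{thm}\label{thm:fourier}
Let $0<\eta\le1/2$ and $L\ge0$. There are frequencies $z^{(1)},\dots,z^{(n)}$ and
vectors $w_\veps\in\mathbb C^n$, $0\le\veps\le L$, such that every normalised pair
$A$, of any dimension, satisfies
\[
\Big|\delta_A(\veps)-\sum_{j=1}^nw_{\veps,j}\,\widehat A(z^{(j)})\Big|\le\eta .
\]
Both $n$ and $\ee^{-L}\|w_\veps\|_1$ are at most
$\exp\big(C\eta^{-2}\log\frac1\eta\,\log\frac{2+L}\eta\big)$, where $C$ is an
absolute constant.
\end{thm}

In particular, a composition in which the pairs $A_1,\dots,A_m$ occur
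$k_1,\dots,k_m$ times has $\delta(\veps)$ within $\eta$ of
\[
\sum_{j=1}^nw_{\veps,j}\prod_{i=1}^m\widehat{A_i}(z^{(j)})^{k_i}.
\]
This has the form of the Plancherel evaluation in~\cite{kh}. The error does not grow
with the number of compositions.

\subsection{Lower Bound for the Memory}

Fix $L\ge0$. For normalised pairs let
\[
\operatorname{dist}(A,A')=\sup_B\sup_{0\le\veps\le L}
|\delta_{A\otimes B}(\veps)-\delta_{A'\otimes B}(\veps)|,
\]
where $B$ ranges over normalised pairs. Let $b(\eta)$ be the least $b$ such that all
normalised pairs can be labelled by $b$-bit strings, with any two pairs of the same
label at distance at most $\eta$. An accountant that stores a description of $A$
before seeing $B$, and is accurate to $\eta/2$, needs $b(\eta)$ bits in the worst
case.

For diagonal pairs the corresponding number is polynomial in $1/\eta$. Indeed,
truncating and rounding the privacy losses moves the two distributions by $O(\eta)$
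in total variation, and outcomes with equal loss can then be merged.

\begin{thm}\label{thm:bits}
There are an absolute constant $c>0$ and a constant $C_L$ such that, for all
sufficiently small $\eta>0$,
\[
\exp(\eta^{-c})\le b(\eta)\le\exp\big(C_L\,\eta^{-2}\log^2(1/\eta)\big).
\]
\end{thm}

\subsection{Size of a Grid Approximation}

One may ask for more than a description, namely for a small pair that can stand in
for the given one. Let $d(\eta)$ be the least $d$ such that every normalised pair is
within distance $\eta$ of a normalised pair of dimension at most $d$. For diagonal
pairs, polynomially many outcomes again suffice.

\begin{thm}\label{thm:grid}
For every $\eta>0$, the number $d(\eta)$ is finite. No computable function
$f:\mathbb N\to\mathbb N$ satisfies $d(1/q)\le f(q)$ for all $q\ge1$.
\end{thm}

\begin{remark}
By Theorem~\ref{thm:bits}, for each fixed margin there is a finite list of pairs $A$
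that detects every violation of that size at $\veps=0$. The margin in
Theorem~\ref{thm:main} therefore has to depend on the input. These finite lists
exist for all margins, but no algorithm produces them.
\end{remark}

\section{Conclusions}

The two steps of the Fourier accountant behave differently for quantum outputs of
unrestricted dimension. Multiplication of Fourier coefficients still works, with a
description length that is necessarily exponential in a power of $1/\eta$.
Replacement by a smaller mechanism does not become effective at any computable cost:
its validity is undecidable, and the required size has no computable bound.
Sufficient conditions for domination, such as an explicit post-processing, remain
usable.

The exponents in Theorem~\ref{thm:bits} do not match. We also leave open whether
domination is decidable when $B'$ is required to be diagonal, that is, whether one
can always check a classical PLD offered as a bound for a quantum mechanism.

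\appendix

\section{Proofs for the Results of Section~\ref{sec:pld}}\label{app:pld}

\subsection{Lemma~\ref{lem:count} of the Main Text}

The matrices $T_A(t)$ and $(\sigma+t)^{-1/2}\rho(\sigma+t)^{-1/2}$ have the same
eigenvalues. By Sylvester's law of inertia,
$\#\{T_A(t)>\gamma\}=\#\{\rho-\gamma\sigma>\gamma t\}$. Integrating in $t$ gives
\eqref{eq:count}. Subtracting \eqref{eq:count} from its special case $\sigma=0$
gives
\[
\int_0^\infty\big[\#\{\rho/t>\gamma\}-\#\{T_A(t)>\gamma\}\big]\dd t=R_A(\gamma)/\gamma .
\]
The integrand is nonnegative because $T_A(t)\le\rho/t$. Since
$\tr f(H)=\int_0^\infty f'(\gamma)\#\{H>\gamma\}\dd\gamma$ for $H\ge0$, Tonelli's
theorem gives \eqref{eq:f}. \qed

\subsection{Lemma~\ref{lem:ladder} of the Main Text}

As $h_0$ is invertible, $J=W(W^*W)^{-1/2}$ is an isometry, and
$\rho^{1/2}=JW^*=WJ^*$. The formula follows by multiplying out
$W^*(\tau+t)^{-1}W$. If $W^*\tau^{-1}W=\sum_ih_i\le I$, then
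$\|\tau^{-1/2}W\|\le1$, which means $\rho\le\tau$. Finally, $W\otimes W'$ has the
blocks $(\mu_i\mu_j'\,h_i\otimes h_j')^{1/2}$, and $\tau\otimes\tau'$ equals
$\mu_i\mu_j'I$ on the corresponding summands. \qed

\section{Proofs for the Results of Section~\ref{sec:main}}\label{app:main}

\subsection{Lemma~\ref{lem:extract} of the Main Text}

Testable functions are closed under rational linear combinations. It is therefore
enough to treat $P=w$ and $P=-w$ for a monomial $w$ of degree $n\ge3$. List the
scales of its letters in order as $s_1,\dots,s_n$, with repetitions. Multiplying all
scales by a positive constant divides $\Psi_w$ by that constant, so we may assume
$\sum_l1/s_l=1$. Each product $s_ls_{l'}$ is still the square of a rational number.
Put
\[
\kappa=\max_ls_l,\qquad Y_l=Y_A(s_lt),\qquad Y_l^0=Y_A^0(s_lt).
\]

\textbf{(A bound for words)} We claim that every word $v$ of length $p\ge2$ in these
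$n$ letters satisfies
\begin{equation}\label{eq:word}
\int_0^\infty\big|\tr v(Y)-\tr v(Y^0)\big|\dd t\le2\kappa p\,R(A).
\end{equation}
Replace the letters one at a time. By cyclicity of the trace, the difference is a
sum of $p$ terms $-\tr[\Delta Z_1\cdots Z_{p-1}]$. Here $\Delta=Y_l^0-Y_l\ge0$ for
some $l$, and each $Z_i$ is some $Y_{l'}$ or $Y_{l'}^0$. All scales lie in
$[1,\kappa]$ and $g(\kappa x)\le\kappa g(x)$, so $Z_i\le\kappa Y_l^0$. Also
$0\le Z_i\le I$. The Cauchy--Schwarz inequality gives
\[
|\tr[\Delta Z_1\cdots Z_{p-1}]|
\le\big(\tr[\Delta Z_1]\tr[\Delta Z_{p-1}]\big)^{1/2}
\le\kappa\tr[\Delta Y_l^0]
\le\kappa\tr\big[(Y_l^0)^2-Y_l^2\big].
\]
Apply \eqref{eq:f} with $f=g^2$, and use $R_A(\gamma)\le(1+\gamma)R(A)$:
\[
\int_0^\infty\tr\big[(Y_l^0)^2-Y_l^2\big]\dd t
=\frac1{s_l}\int_0^\infty\frac{2R_A(\gamma)}{(1+\gamma)^3}\dd\gamma\le2R(A).
\]
This proves \eqref{eq:word}.

\textbf{(Two pairs on a cycle)} Let $M_\pm$ be the adjacency matrix of the cycle on
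$1,\dots,n$, with weight $\pm1$ on the edge $\{n,1\}$ and weight $1$ on the other
edges. For rational $0<z\le1/4$, define $B_\pm=(\rho_\pm,\sigma_B)$ by
\[
\sigma_B=\operatorname{diag}(1/s_1,\dots,1/s_n),\qquad
\rho_\pm=\sigma_B^{1/2}(I+zM_\pm)\sigma_B^{1/2}.
\]
These pairs are normalised and rational. Since $\|M_\pm\|\le2$, they satisfy
$\sigma_B/2\le\rho_\pm\le2\sigma_B$.

Let $\mathbf T=\bigoplus_lT_A(s_lt)$, $\mathbf Y=\bigoplus_lY_l$ and
$\mathbf Y^0=\bigoplus_lY_l^0$, and let $M_\pm$ act on the block index. With
$X=\rho^{1/2}\otimes\sigma_B^{1/2}$ we have
$\rho\otimes\rho_\pm=X(I+zM_\pm)X$ and
$X(\sigma\otimes\sigma_B+t)^{-1}X=\mathbf T$. Hence
\[
\det\big(I+T_{A\otimes B_\pm}(t)\big)=\det\big(I+(I+zM_\pm)\mathbf T\big)
=\det(I+\mathbf T)\det(I+zM_\pm\mathbf Y).
\]
Setting $\sigma=0$ gives the corresponding factorisation of
$\det(I+\rho\otimes\rho_\pm/t)$, with $\mathbf Y^0$ in the second factor.

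Put $D(\gamma)=R_{A\otimes B_+}(\gamma)-R_{A\otimes B_-}(\gamma)$. Apply
\eqref{eq:f} with $f(x)=\log(1+x)$ to both compositions. Both integrals are finite,
since $R_{A\otimes B_\pm}(\gamma)\le\min\{\tr\rho,\gamma\tr\sigma\}$. Subtracting
them and expanding the logarithms gives
\[
\int_0^\infty\frac{D(\gamma)\dd\gamma}{\gamma(1+\gamma)}
=\int_0^\infty\sum_{p\ge1}\frac{(-z)^p}{p}\sum_\pm
\pm\tr\big[(M_\pm\mathbf Y)^p-(M_\pm\mathbf Y^0)^p\big]\dd t .
\]
The trace of $(M_\pm\mathbf Y)^p$ is a signed sum over at most $n2^p$ closed walks
on the cycle, each contributing the trace of the word it visits. Walks of even
winding number cancel between the two signs, and the others are counted twice. A
walk of odd winding number has length at least $n$. There are $2n$ such walks of
length $n$, and together they give $2n\operatorname{Re}\tr w(Y)$. We bound the
longer walks by \eqref{eq:word}, which also justifies integration term by term. The
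result is
\begin{equation}\label{eq:cycle}
\Big|\int_0^\infty\frac{D(\gamma)\dd\gamma}{\gamma(1+\gamma)}-4(-z)^n\Psi_w(A)\Big|
\le8\kappa n(2z)^{n+1}R(A).
\end{equation}
Let $\zeta=\min\{\xi,1\}/4$. Fix $z$ so small that the right side is at most
$\zeta z^nR(A)$, and set $a=\zeta z^n$.

\textbf{(Truncation)} The inequality $\sigma_B\ge\rho_\pm/2$ and the properties of
$R$ give $R_A(\gamma/2)\le R_{A\otimes B_\pm}(\gamma)\le R_A(\gamma)$. Thus
\[
\int_0^a\frac{|D(\gamma)|\dd\gamma}{\gamma(1+\gamma)}
\le\int_0^a\big[R_A(\gamma)-R_A(\gamma/2)\big]\frac{\dd\gamma}\gamma
=\int_{a/2}^aR_A(\gamma)\frac{\dd\gamma}\gamma\le R(\rho,a\sigma).
\]
Likewise $\rho_\pm\ge\sigma_B/2$ gives
$|D(\gamma)|/\gamma\le R(u\rho,\sigma)-R(u\rho/2,\sigma)$ for $u=1/\gamma$. The same
calculation then yields
\[
\int_{1/a}^\infty\frac{|D(\gamma)|\dd\gamma}{\gamma(1+\gamma)}\le R(a\rho,\sigma).
\]

\textbf{(Discretisation)} Each function $R_{A\otimes B_\pm}$ is concave and
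nondecreasing, vanishes at $0$, and is at most $R(A)$ at $a$. On $[a,1/a]$ it is
therefore bounded by $R(A)/a^2$ and Lipschitz with constant $R(A)/a$. So we can
compute a rational grid, independent of $A$, whose Riemann sum for
$D(\gamma)/(\gamma(1+\gamma))$ on $[a,1/a]$ has error at most $\zeta z^nR(A)$.

Let $\Lambda_0(A)$ be this sum divided by $4(-z)^n$. It is testable, because
$R_{A\otimes B_\pm}(\gamma)=R(A\otimes(\rho_\pm,\gamma\sigma_B))$. The three error
bounds give
\[
|\Lambda_0(A)-\Psi_w(A)|\le
\mathcal E(A):=\zeta R(A)+z^{-n}\big[R(\rho,a\sigma)+R(a\rho,\sigma)\big].
\]
The function $\mathcal E$ is itself testable, using $1\times1$ pairs, and
$\mathcal E(A)\le2\zeta\tr(\rho+\sigma)$. Hence
$\Lambda=\pm\Lambda_0-\mathcal E$ has the required properties for $P=\pm w$. \qed

\subsection{Lemma~\ref{lem:game} of the Main Text}

A game has finite sets of questions and answers, a rational distribution $\pi(x,y)$
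on pairs of questions, and a predicate $V(x,y,a,b)\in\{0,1\}$. For square matrices
of a common size, write
\[
\operatorname{win}(Q,E,F)=\sum_{x,y,a,b}\pi(x,y)V(x,y,a,b)\tr[Q^*E^x_aQF^y_b].
\]

\begin{thm}[Ji, Natarajan, Vidick, Wright and Yuen~\cite{mip}]\label{thm:mip}
From a Turing machine one can compute a game with the following properties.
\begin{enumerate}
\item If the machine does not halt on the empty input, then
$\operatorname{win}(Q,E,F)\le\frac12\tr Q^*Q$ in every dimension, for every $Q$ and
all PSD matrices $E^x_a,F^y_b$ with $\sum_aE^x_a\le I$ and $\sum_bF^y_b\le I$.
\item If it halts, then for some $d$ there are projective measurements
$(\bar E^x_a)_a$ and $(\bar F^y_b)_b$ on $\mathbb C^d$ with
$\operatorname{win}(I,\bar E,\bar F)=d$.
\end{enumerate}
\end{thm}

This is their result in matrix notation. The first part is soundness for the
bipartite vector with coefficient matrix $Q$ and the measurements $E$ and
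$F^{\mathrm T}$; completing a measurement can only increase the winning
probability. The second part is completeness. Their perfect strategy is projective
and synchronous, and such a strategy is a mixture of strategies with maximally
entangled states~\cite{psstw}.

\textbf{(The polynomial)} Number the triples (player, question, answer) by
$j=1,\dots,r$, and let $\alpha=1/(r+1)$. Let $p(x)=1-(1-x)^N$, with $N$ so large
that $p(\alpha)^4\ge3/4$. We use Hermitian variables $U,U',Y_0,\dots,Y_r$, so that
the adjoint of a monomial is its reversal. Set
\[
Q=U(4U'-U-3UU'),\qquad X_j=p(Y_j-Y_{j-1}).
\]
Suppose that the answers of the first player to question $x$ have the numbers
$j_1,j_2,\dots$. Define
\[
K^x_a=X_{j_a}(I-X_{j_{a-1}})\cdots(I-X_{j_1}),\qquad E^x_a=(K^x_a)^*K^x_a .
\]
Define $F^y_b$ in the same way for the second player, and let
\[
P=\sum_{x,y,a,b}\pi(x,y)V(x,y,a,b)\,Q^*E^x_aQF^y_b-\tfrac12Q^*Q .
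\]
Every monomial of $P$ has degree at least four. Give $U$ the scale $1$, $U'$ the
scale $4$, and $Y_j$ the scale $\nu^{2j+1}$. Here $\nu\le1/16$ is a power of $4$,
chosen below. The polynomial itself does not depend on $\nu$.

\textbf{(The machine does not halt)} Take any pair $A$ and any $t>0$. At the
arguments $Y^0_A$ we have $U=g(\rho/t)$ and $U'=g(\rho/(4t))$. The identity
$4g(x/4)-g(x)=3g(x)g(x/4)$ shows that $Q=0$ there, and hence $P=0$.

At the arguments $Y_A$, monotonicity gives $0\le Y_j-Y_{j-1}\le I$, so
$0\le X_j\le I$. Then $X_j^2+(I-X_j)^2\le I$, and telescoping gives
$\sum_aE^x_a\le I$ and $\sum_bF^y_b\le I$. By Theorem~\ref{thm:mip}, $\tr P\le0$.
Therefore $\Psi_P(A)\le0$, whatever the choice of $\nu$.

\textbf{(The machine halts)} Let $\Pi_1,\dots,\Pi_r$ be the projections of the
perfect strategy on $\mathbb C^d$, numbered as above. Apply Lemma~\ref{lem:ladder}
with
\[
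\mu_i=\nu^{2i},\qquad h_0=\alpha I,\qquad h_j=\alpha\Pi_j\quad(1\le j\le r).
\]
Since $\sum_i\|h_i\|\le1$, we have $\rho\le\tau$. Let $A=(\rho,\tau-\rho)$, so that
$\tr(\rho+\sigma)=\tr\tau\le2d$. The polynomial $P$ has no constant term. By
\eqref{eq:TY} and Lemma~\ref{lem:ladder}, we may thus compute $\tr P$ on
$\mathbb C^d$, with $Y_A(s)$ replaced by $\sum_i\frac{\mu_i}{\mu_i+s}h_i$.

Let $\nu^{1/4}\le t\le\nu^{-1/4}$. For $s=\nu^{2j+1}t$, the coefficient
$\mu_i/(\mu_i+s)$ is within $\nu t$ of one if $i\le j$, and is at most $\nu/t$ if
$i>j$. For $s=t$ and $s=4t$, it is at most $\nu^2/t$ if $i\ge1$. Hence the arguments
of $P$ are within $\nu^{1/2}$, in operator norm, of
\[
U=\frac{\alpha}{1+t}I,\qquad U'=\frac{\alpha}{1+4t}I,\qquad Y_j=\sum_{i\le j}h_i .
\]
At these values $X_j=p(\alpha)\Pi_j$. Projections belonging to the same measurement
are orthogonal, so $E=p(\alpha)^2\bar E$ and $F=p(\alpha)^2\bar F$. Moreover,
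$Q=q(t)I$ with
\[
q(t)=\frac{3\alpha^2(1-\alpha)}{(1+t)^2(1+4t)} .
\]
So at these values $\tr P=d\,q(t)^2\big(p(\alpha)^4-\frac12\big)\ge d\,q(t)^2/4$.
At the true arguments, $\tr P\ge d\,\big(q(t)^2/4-C_P\nu^{1/2}\big)$, where $C_P$ is
the degree of $P$ times the sum of the absolute values of its coefficients.

For the remaining $t$ we use $\|Q\|\le8\|U\|\le8\min\{1,1/t\}$, which gives
\[
\tr P\ge-\tfrac12\tr Q^*Q\ge-32d\min\{1,t^{-2}\}.
\]
As before, $P$ vanishes at the arguments $Y_A^0$. Since $q\ge\alpha^2/14$ on
$[1/2,1]$, integration yields
\[
\Psi_P(A)\ge d\,\big(\alpha^4/1568-(C_P+64)\nu^{1/4}\big).
\]
Choose $\nu$ so that the bracket is at least $\alpha^4/2000$, and put
$c_0=\alpha^4/4000$. These choices depend only on the game, and not on $d$ or the
strategy. \qed

\subsection{Theorem~\ref{thm:main} of the Main Text}

Take $P$ and $c_0$ from Lemma~\ref{lem:game}, and take
$\Lambda(A)=\sum_\ell c_\ell R(A\otimes B_\ell)$ from Lemma~\ref{lem:extract} with
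$\xi=c_0/2$. Choose a rational $\lambda>0$ so small that the pairs
\[
\bigoplus_{c_\ell<0}\lambda|c_\ell|B_\ell
\qquad\text{and}\qquad
\bigoplus_{c_\ell>0}\lambda c_\ell B_\ell
\]
have traces at most one. Let $B$ and $B'$ be their respective paddings. For every
normalised $A=(\rho,\sigma)$ and every real $\veps$,
\[
\delta_{A\otimes B}(\veps)-\delta_{A\otimes B'}(\veps)
=\lambda\,\Lambda(\rho,\ee^\veps\sigma).
\]
If the machine does not halt, the right side is at most
$\lambda\Psi_P(\rho,\ee^\veps\sigma)\le0$. If it halts, some nonzero pair satisfies
$\Lambda(A)\ge\frac12c_0\tr(\rho+\sigma)$. Divide this pair by $\tr(\rho+\sigma)$
and pad it. As $\Lambda$ is homogeneous and unchanged by padding, the second claim
follows with $\eta=\lambda c_0/2$.

This proves $\mathrm{coRE}$-hardness. For membership, if $B\not\preceq B'$, then
$R(A\otimes B)<R(A\otimes B')$ for some pair $A$. By continuity, $A$ can be taken
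with entries in $\mathbb Q[\ii]$. Enumerating such pairs and evaluating both sides
with increasing precision eventually finds a violation. \qed

\section{Proofs for the Results of Section~\ref{sec:fourier}}\label{app:fourier}

In this appendix $C$ denotes absolute constants, which may differ between
occurrences.

\subsection{Theorem~\ref{thm:fourier} of the Main Text}

Put $\theta=\eta/5$, $\Gamma=\ee^\veps/\theta^2$ and $\delta=\delta_A(\veps)$.
Define
\[
G_t=g(\rho/t),\qquad H_t=I-g(\Gamma\sigma/t),\qquad Z_t=G_t^{1/2}H_tG_t^{1/2}.
\]
Then $0\le Z_t\le G_t\le I$, and
$\int_0^\infty\tr Z_t^2\dd t\le\int_0^\infty\tr G_t^2\dd t=1$.

\textbf{(Bounded matrices)} Let
$\mathcal N(\lambda)=\theta^2\int_0^\infty\#\{Z_t>\lambda\theta^2\}\dd t$. As in
the proof of Lemma~\ref{lem:count},
\[
\#\{Z_t>\lambda\theta^2\}=\#\{tG_t-\lambda\ee^\veps\sigma>\lambda\theta^2t\}.
\]
Since $tG_t\le\rho$, we get $\mathcal N(1)\le\delta$. The matrix
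$tG_t-(1-\theta)\rho$ has at most $\#\{\rho>\theta t\}$ negative eigenvalues, and
this count has integral $1/\theta$. By the min--max principle,
\[
\mathcal N(1+\theta)\ge
\tr\Big(\frac{1-\theta}{1+\theta}\rho-\ee^\veps\sigma\Big)_+-\theta\ge\delta-3\theta .
\]

\textbf{(Polynomial approximation)} For $0<\Delta,\zeta<1/2$ there is an odd real
polynomial $S$ of degree $O(\Delta^{-1}\log(1/\zeta))$ such that $|S|\le1$ on
$[-2,2]$, and $|S(x)-\operatorname{sign}x|\le\zeta$ for $\Delta\le|x|\le2$
\cite[Lemma~25]{gslw}. Take $\Delta=\theta^2/6$, let $\zeta$ be a small absolute
constant times $\theta^6$, and put
\[
q(x)=\tfrac12\big[S(x-\theta-\Delta)+S(x+\theta+\Delta)\big].
\]
This polynomial is odd and bounded by one on $[-1,1]$. It is at least $1-\zeta$ on
$[\theta\sqrt{1+\theta},1]$, and $|q|\le\zeta$ on $[-\theta,\theta]$. Markov's
inequality on the last interval gives
$|q(x)|\le(\deg q)^2\zeta|x|/\theta\le|x|$ there.

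Define the polynomial $p$ by $p(x^2)=q(x)^4$. Then $0\le p\le1$ on $[0,1]$,
$p(y)\le y^2$ on $[0,\theta^2]$, and $p\ge1-\theta$ on $[(1+\theta)\theta^2,1]$.
Write $p(y)=\sum_{r=2}^Np_ry^r$, where $N=O(\theta^{-2}\log(1/\theta))$. Boundedness
on $[0,1]$ implies $\sum_r|p_r|\le C^N$. The quantity
$\theta^2\int_0^\infty\tr p(Z_t)\dd t$ lies between
$(1-\theta)\mathcal N(1+\theta)$ and $\mathcal N(1)+\theta^2$. Therefore
\begin{equation}\label{eq:moments}
\Big|\delta-\theta^2\sum_{r=2}^Np_rI_r\Big|\le4\theta,
\qquad I_r=\int_0^\infty\tr(G_tH_t)^r\dd t .
\end{equation}

\textbf{(Periodisation)} Fix $r\ge2$ and let $c=1/(4r)$. The function
$\phi(u)=\ee^{-cu}g(\ee^u)$ satisfies $0<\phi(u)\le\ee^{-c|u|}$. We use the beta
integral
\begin{equation}\label{eq:beta}
\int_0^\infty g(\lambda/t)\,t^{-a}\dd t=\frac{\pi\lambda^{1-a}}{\sin\pi a},
\qquad\lambda\ge0,\quad0<\operatorname{Re}a<1 .
\end{equation}
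It shows that the periodisation of $\phi$ with period $D\ge2/c$ has Fourier
coefficients
\[
\alpha_j=\frac{\pi}{D\sin\pi(c+2\pi\ii j/D)},\qquad
|\alpha_j|\le\frac{\pi}{cD}\ee^{-2\pi^2|j|/D}.
\]
The periodisation differs from $\phi$ by at most $3\ee^{-cD/2}$ for $|u|\le D/2$,
and by at most $3$ elsewhere. In both cases the difference is at most
$3\ee^{-cD/4}\ee^{c|u|/2}$. Discarding the terms with $|j|>D^2$ costs at most
$Cc^{-1}\ee^{-D}$. Thus, for $0<\xi<1$ and $D=Cr\log(r/\xi)$, the function
\[
\widetilde g(x)=\sum_{|j|\le D^2}\alpha_jx^{c+2\pi\ii j/D}
\]
satisfies $|\widetilde g-g|\le\xi\psi$ on $[0,\infty)$, where
$\psi(x)=x^{c/2}+x^{3c/2}$. Also $g\le\psi$, $|\widetilde g|\le2\psi$ and
$\sum_j|\alpha_j|\le Cr$.

\textbf{(Error of the substitution)} In $I_r$, replace $g$ by $\widetilde g$ in the
last $2r-1$ factors, one at a time, and call the result $\widetilde I_r$. We use the
singular value inequality
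$|\tr M_1\cdots M_{2r}|\le\sum_j\prod_is_j(M_i)$; see~\cite{bhatia}. Let $\lambda_j$
be the larger of the $j$th largest eigenvalues of $\rho$ and $\sigma$, so that
$\sum_j\lambda_j\le2$. Since $g$ and $\psi$ are increasing,
\[
|I_r-\widetilde I_r|\le2r\xi\sum_j\int_0^\infty
g(\lambda_j/t)\,\big(2\psi(\lambda_j/t)\big)^{r-1}
\big(1+2\psi(\Gamma\lambda_j/t)\big)^r\dd t .
\]
The last two factors expand into powers $(\lambda_j/t)^a$ with $1/16\le a\le3/4$,
whose coefficients sum to at most $20^r\Gamma$. By \eqref{eq:beta},
$|I_r-\widetilde I_r|\le\xi C^r\Gamma$. Taking $\xi=\theta\ee^{-L}C^{-N}$ with $C$
large, the substitution changes the sum in \eqref{eq:moments} by at most $\theta$.

\textbf{(Frequencies and weights)} Expand $\widetilde I_r$. It has at most
$(2D^2+2)^{2r}$ terms, each a scalar multiple of
\[
\int_0^\infty t^{-a}\tr\big[g(\rho/t)\sigma^{z_2}\rho^{z_3}\cdots\sigma^{z_{2r}}\big]\dd t
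=\frac{\pi}{\sin\pi a}\,\widehat A(1-a,z_2,\dots,z_{2r}).
\]
Here $a=z_2+\dots+z_{2r}$ has real part in $[1/8,1/2]$. The frequencies depend on
neither $A$ nor $\veps$. The coefficients do not depend on $A$, and their absolute
values sum to at most $(Cr)^{2r}\Gamma$. Summing over $r\le N$ gives both size
bounds, since $D=O\big(N(N+L+\log(1/\theta))\big)$. The total error is at most
$5\theta=\eta$. \qed

\subsection{Theorem~\ref{thm:bits} of the Main Text}

\textbf{(Upper bound)} Apply Theorem~\ref{thm:fourier} with error $\eta/3$. Divide
the unit disc into cells of diameter $\eta/(3\sup_\veps\|w_\veps\|_1)$, and label
$A$ by the cells containing the numbers $\widehat A(z^{(j)})$. Since
$\widehat{A\otimes B}=\widehat A\,\widehat B$ and $|\widehat B|\le1$, two pairs with
the same label are at distance at most $\eta$. The labels have the stated length.

For the lower bound we construct many pairs at mutual distance greater than $\eta$.
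Put $\beta=\eta^{1/39}$ and $\nu=\beta^6$, and write $\ntr$ for the trace divided by
the dimension.

\textbf{(Storing bits in five involutions)} The group $\mathfrak S_n$ of
permutations of $\mathbb Z_n$ is generated by three involutions: $i\mapsto-i$,
$i\mapsto1-i$ and the transposition $(0\;1)$. Each adjacent transposition is a word
of length $O(n)$ in them, so each permutation is a word of length $O(n^3)$.

Take one qubit for each $v\in\mathfrak S_n$, with Pauli matrices $\mathsf X_v$ and
$\mathsf Z_v$. The total dimension is $d=2^{n!}$. Let $G_1,G_2,G_3$ permute the
qubits according to left multiplication by the three generators. For a nonempty set
$S\subseteq\mathfrak S_n$, put
\[
G_4=\mathsf X_{\mathrm{id}},\qquad G_5=\prod_{v\in S}\mathsf Z_v .
\]
All five matrices are Hermitian involutions, and their traces do not depend on $S$.
Conjugating $G_4$ by a word for $v$ gives $\mathsf X_v$. Hence
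$(\mathsf X_vG_5)^2$ is a word $G_{m(\ell)}\cdots G_{m(1)}$ of length
$\ell=O(n^3)$, whose letters depend only on $v$. Its value is $-I$ if $v\in S$, and
$I$ otherwise.

\textbf{(A clock)} Fix $v$. Following Feynman's clock construction~\cite{feynman},
let $e_l$, $l\in\mathbb Z_\ell$, be the standard basis of $\mathbb C^\ell$, and let
$\Omega=\sum_lG_{m(l)}\otimes e_{l+1}e_l^*$. This matrix is unitary, and
$\Omega^\ell=\pm I$, with the sign of the word. We can write
\[
K_S:=\tfrac12(\Omega+\Omega^*)=\sum_{m=1}^5G_m\otimes C_m,
\]
where the $C_m$ are Hermitian contractions independent of $S$. The Chebyshev
polynomial $p_\ell$ of degree $\ell$ satisfies
$p_\ell(K_S)=\frac12(\Omega^\ell+\Omega^{-\ell})=\pm I$. On $[-1,1]$,
\[
p_\ell(x)=p_\ell(-1)+p_\ell'(-1)(x+1)_++\int_{-1}^1p_\ell''(y)(x-y)_+\dd y,
\]
with $|p_\ell'|\le\ell^2$ and $|p_\ell''|\le\ell^4$. So if $v$ belongs to exactly
one of $S$ and $S'$, there is $y\in[-1,1]$ such that
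\begin{equation}\label{eq:gap}
\big|\ntr(K_S-y)_+-\ntr(K_{S'}-y)_+\big|\ge\tfrac23\ell^{-4}.
\end{equation}

\textbf{(The two pairs)} Extend the two lists by
\[
G_{-1}=G_6=0,\quad G_0=-\sum_{m=1}^5G_m,\quad
C_0=0,\quad C_6=-\frac17\sum_{m=1}^5(m+1)C_m .
\]
For $0\le i\le6$, let
\[
\mu_i=\nu^i,\qquad h_i=I+\beta(G_i-G_{i-1}),\qquad h_i'=I+\beta C_{6-i}.
\]
These matrices are positive definite when $\eta$ is small. The terms of first order
in $\beta$ cancel in the sum
\[
\sum_{i+j\le6}h_i\otimes h_j'
=\sum_{m=0}^6\big((m+1)I+\beta G_m\big)\otimes(I+\beta C_m)=28I+\beta^2K_S .
\]
Also $\sum_{i+j=6}h_i\otimes h_j'=7I+O(\beta)$ in operator norm.

Let $(\rho,\sigma)=\mathcal L(\mu,h)\otimes\mathcal L(\mu,h')$. By
Lemma~\ref{lem:ladder}, the matrix $T(t)$ of this pair has the same nonzero
eigenvalues as
\[
\sum_{i,j}\frac{\nu^{i+j}}{\nu^{i+j}+t}\,h_i\otimes h_j' .
\]
Put $t=\nu^6\beta^2u=\beta^{38}u$. For $\beta\le u\le1$, the coefficient is
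$1-O(\beta^8)$ if $i+j<6$, it is $1-\beta^2u+O(\beta^4)$ if $i+j=6$, and it is
$O(\beta^3)$ if $i+j>6$. The sum is therefore
\[
28I+\beta^2\big(K_S-7uI+O(\beta)\big).
\]
Take $\gamma=28+\beta^2y$. No eigenvalue exceeds $\gamma$ at $u=1$, and by
monotonicity none does for $u\ge1$. For $u<\beta$, at most $d\ell$ eigenvalues do.
Formula \eqref{eq:count} and Weyl's inequality now give
\begin{equation}\label{eq:signal}
\tr(\rho-\gamma\sigma)_+
=\tfrac17\,\gamma\beta^{38}d\ell\,\big(\ntr(K_S-y)_++O(\beta)\big).
\end{equation}

\textbf{(Counting)} Let $A_S$ be the padding of $\mathcal L(\mu,h)/(2d)$. It does
not depend on $v$ or $y$. Write $\mathcal L(\mu,h')=(\rho',\tau')$, and let $B$ be
the padding of $(\rho',\gamma\tau')/(60\ell)$. Once $v$ and $y$ are fixed, $B$ does
not depend on $S$, and neither does $\tr\rho$. We have
\[
\delta_{A_S\otimes B}(0)=1-\frac{\tr\rho-\tr(\rho-\gamma\sigma)_+}{120\,d\ell}.
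\]
For $S\ne S'$, choose $v$ and $y$ as in \eqref{eq:gap}. By \eqref{eq:signal},
\[
\operatorname{dist}(A_S,A_{S'})\ge
\frac{\gamma\beta^{38}}{840}\big(\tfrac23\ell^{-4}-O(\beta)\big).
\]
Let $n$ be the integer part of a sufficiently small absolute constant times
$\beta^{-1/12}$. Since $\ell=O(n^3)$, the right side then exceeds
$\beta^{39}=\eta$. The $2^{n!}-1$ pairs $A_S$ need distinct labels, so
$b(\eta)\ge n!$. For small $\eta$ this is at least $\exp(\eta^{-1/500})$. \qed

\subsection{Theorem~\ref{thm:grid} of the Main Text}

By Theorem~\ref{thm:bits}, the normalised pairs split into finitely many classes of
diameter at most $\eta$. Choose one member of each class. The largest of their
dimensions bounds $d(\eta)$.

Suppose that $d(1/q)\le f(q)$ for a computable $f$. Given a Turing machine, compute
$B,B',\eta$ as in Theorem~\ref{thm:main}, and choose $q\ge4/\eta$. Consider the
maximum of
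\[
\delta_{A\otimes B}(0)-\delta_{A\otimes B'}(0)
\]
over normalised pairs $A$ of dimension at most $f(q)$. It is at most zero if the
machine does not halt, and at least $\eta-2/q\ge\eta/2$ if it halts. The function
being maximised is computable, and Lipschitz in trace norm with an absolute
constant. A finite net therefore determines the maximum to within $\eta/8$. This
would decide the halting problem. \qed

\end{document}
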